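\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\pp}{\mathbb P}
\newcommand{\ee}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Nonparametric Bayesian decompounding in high dimensions:\\ a sharp threshold for the intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ increments of a compound Poisson process in $\RR^d$, each containing $\lambda_0$ jumps on average. The jumps have a $\beta$-H\"older density on an unknown, generic, smooth surface of dimension $m$. We let $d$ grow, possibly as a power of $n$, and show that the problem has a sharp threshold at $\lambda_0=d/m$. Below it, a posterior distribution contracts around the L\'evy measure at the relative rate $(n\lambda_0)^{-\beta/(2\beta+m)}$, up to a logarithm. This rate is optimal even for an observer who knows the surface and sees every jump. The posterior also splits almost all increments into their individual jumps. Above the threshold, every estimator is slower by a power of $n$, even if the surface is known. The main tool is an inequality that bounds the distance between L\'evy measures by the Hellinger distance between increment laws, with no factor exponential in the intensity.
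\end{abstract}

\section{Introduction}

A compound Poisson process (CPP) in $\RR^d$ has the form
\[
X_t=\sum_{j=1}^{N_t}Y_j ,
\]
where $N$ is a Poisson process with intensity $\lambda$, and the jumps $Y_j$ are independent of $N$ and of each other, with common law $F$. Its L\'evy measure is $\nu=\lambda F$. Decompounding is the estimation of the true measure $\nu_0=\lambda_0F_0$ from $X_\Delta,\dots,X_{n\Delta}$. The basic question is how much is lost by seeing sums of jumps instead of the jumps themselves.

For bounded $\lambda_0\Delta$ and $d=1$, the usual rates for directly observed data are known to survive in many settings \cite{BG,vEGS,Coca,NS,GMvdM}. Gugushvili, van der Meulen and Spreij \cite{GMS} took up the multidimensional problem. They proved posterior contraction for the law of an increment, using a lemma that bounds distances between increment laws by distances between jump laws and intensities. A multivariate spectral estimator is studied in \cite{Steffen}. To return from the increment law to $\nu_0$, one normally divides by a characteristic function that can be as small as $e^{-2\lambda_0\Delta}$. Accordingly, the available guarantees end when $\lambda_0\Delta$ exceeds a multiple of $\log n$ \cite{Coca,DK}. For $d=1$, Duval \cite{Duval} showed that consistent nonparametric estimation is impossible when $\Delta$ grows like a power of the observation horizon.

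We show that high dimension changes this picture. Suppose that a jump has many coordinates but only $m$ degrees of freedom, as when $d$ sensors respond to an event with an $m$-dimensional location. Thus $Y_j=\gamma_0(U_j)$, where the map $\gamma_0$ and the density of $U_j$ are both unknown. Our main theorem says that, for generic $\gamma_0$ and large $d$, there is a phase transition at
\[
\lambda_0\Delta=d/m .
\]
Below this value, aggregation costs at most a logarithmic factor, and the individual jumps can be reconstructed. This holds even when the number of jumps in every increment is a power of $n$. Above it, the problem is ill-posed and the exponent of the minimax rate drops. The positive part rests on Lemma~\ref{lem:key}, a converse to the key lemma of \cite{GMS}.

For a \emph{known} map, the dimension count behind the threshold is familiar from embedding theory \cite{SYC,BGS}, analog compression \cite{WV} and the study of injective sums over multisets \cite{Amir}. Here the map must be learned from the sums, and none of them need reveal a single jump. Blind problems with \emph{finitely many} unknown vectors arise in dictionary learning \cite{SWW} and in the Poissonized approach to high-dimensional Gaussian mixtures \cite{ABGRV}. Without aggregation, Bayesian density estimation near an unknown manifold is treated in \cite{BRR}, and a benefit of ambient dimension in factor models is found in \cite{CD}. We are not aware of an earlier threshold of the present kind for decompounding.

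The proofs use the contraction theory of \cite{GGV,GvdV} and the data-processing argument of \cite{GMS}. We borrow from \cite{Chae} the device of adding a little noise to singular data. The lower bound above the threshold uses integration by parts in the jump sizes, as in Malliavin calculus \cite{BGJ}. The results are statistical, and we make no claim about computation.

Section~\ref{sec:prelim} describes the model and the prior, and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} derives the contraction rates from Lemma~\ref{lem:key}, which is proved in Section~\ref{sec:key}. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

We rescale time so that $\Delta=1$. Fix positive integers $m\le\overline m$, $s\ge2$ and $a>s+m$, and reals $\beta>0$, $R>1$ and $\vartheta\in(0,1/2)$. Constants, including the exponent in an expression such as $d^C$, may depend on these and on the exponents in Assumption~\ref{ass:design}. They do not depend on $d$, $n$ or the true parameters. The values of $c,C>0$ may change between lines, and $d$ is always sufficiently large.

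We write $|\cdot|$ for the Euclidean norm and for the distance on the torus $\TT^k=\RR^k/\mathbb Z^k$. The norm $\|\gamma\|_{C^s}$ is the supremum of the operator norms of the derivatives of orders $0,\dots,s$. The image under $\gamma$ of a measure or density $w$ is denoted by $\gamma_\#w$.

\subsection{Likelihood}

Increment laws belonging to different surfaces need not have a common dominating measure. We therefore base the inference on
\[
Z_i=X_i-X_{i-1}+\sigma\xi_i,\qquad \mathcal Z_n=(Z_1,\dots,Z_n),
\]
where the statistician generates the independent $N(0,I_d)$ vectors $\xi_i$ and chooses $\sigma>0$. Let $\QQ_\nu$ be the law of $Z_1$ under the L\'evy measure $\nu$, and put $\QQ_0=\QQ_{\nu_0}$. The law $\QQ_\nu$ has a positive Lebesgue density $q_\nu$, and the likelihood is $L_n(\nu)=\prod_iq_\nu(Z_i)$. Our lower bounds hold for the noiseless data.

\subsection{Prior}

Let $\mathcal S$ be the class of measures $\gamma_\#w$, where $k\le\overline m$, and $\gamma:\TT^k\to\RR^d$ and $w:\TT^k\to\RR$ satisfy
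\begin{equation}\label{eq:S}
\|\gamma\|_{C^1}\le d^2,\qquad d^{-1}\le w\le d^2,\qquad \int w\le d .
\end{equation}
For $k\le\overline m$ and $I_1,I_2\ge1$, consider the pairs $(w,\gamma)$ of trigonometric polynomials that satisfy \eqref{eq:S} and have degrees at most $I_1$ and $I_2$ in each variable. They form a convex body $\Theta(k,I_1,I_2)$ of dimension
\[
\ell=(2I_1+1)^k+d(2I_2+1)^k .
\]
The prior $\Pi$ draws $(k,I_1,I_2)$ with probability proportional to $n^{-\ell}$, draws $(w,\gamma)$ uniformly from this body, and sets $\nu=\gamma_\#w$. It does not depend on $m$, $s$, $\beta$ or $\lambda_0$.

\subsection{Posterior}

The posterior is
\[
\Pi(\mathcal A\mid\mathcal Z_n)=\frac{\int_{\mathcal A}L_n(\nu)\,\Pi(\dd\nu)}{\int L_n(\nu)\,\Pi(\dd\nu)} .
\]
It extends to the unobserved jumps. Given $\nu$ and the data, the jumps in $(i-1,i]$ are drawn from their conditional law given $Z_i$ under $\nu$, independently over $i$. We call these the \emph{imputed jumps}.

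\subsection{Distances}

We use the Hellinger distance, $h^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$, and the distance $\TV(P,Q)=\sup_S|P(S)-Q(S)|$. Recall that
\begin{equation}\label{eq:hell}
\TV(P,Q)\le h(P,Q),\qquad \bigl|\sqrt{P(S)}-\sqrt{Q(S)}\bigr|\le h(P,Q).
\end{equation}
The first and second moments of $\log(\dd P/\dd Q)$ under $P$ are denoted by $\mathrm K(P,Q)$ and $\mathrm V(P,Q)$.

Measures on nearby surfaces can be mutually singular, so we compare L\'evy measures by
\[
D_\rho(\nu,\nu')=\sup\Bigl\{\int\psi\,\dd(\nu-\nu'):\ |\psi|\le1,\ \operatorname{Lip}(\psi)\le1/\rho,\ \psi(0)=0\Bigr\},\qquad 0<\rho\le1 .
\]
This is the $L^1$ distance at resolution $\rho$. As $\rho\downarrow0$, it increases to the variation norm of $\nu-\nu'$ on $\RR^d\setminus\{0\}$. The relative error is $D_\rho/\lambda_0$.

\subsection{Class of generic surfaces}

A surface inside a low-dimensional linear subspace gains nothing from a large $d$, so some surfaces must be excluded. Let $G:\TT^m\to\RR^d$ have independent coordinates distributed as
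\[
\sum_{k\in\mathbb Z^m}(1+|k|^2)^{-a/2}g_ke_k ,
\]
where $(e_k)$ is the real Fourier basis and the $g_k$ are independent $N(0,1)$ variables. By Sobolev embedding, $G\in C^s$ almost surely. We call a class $\mathcal G_d$ of maps \emph{generic} if
\[
\pp(\gamma^\circ+\tau G\in\mathcal G_d)\ge1-e^{-d}\qquad\text{whenever }\|\gamma^\circ\|_{C^s}\le d/2\text{ and }d^{-1}\le\tau\le1 .
\]
Thus a small random perturbation of any such map belongs to the class.

From now on, $\mathcal G_d$ is the generic class defined by explicit nondegeneracy conditions in Section~\ref{sec:generic}. It does not depend on $n$, $\lambda_0$ or the jump density. For a constant $q_0\ge1$, its members satisfy in particular
\begin{equation}\label{eq:G}
\|\gamma_0\|_{C^s}\le d,\qquad |\gamma_0(u)|\ge d^{-q_0},\qquad |\gamma_0(u)-\gamma_0(v)|\ge d^{-q_0}|u-v| .
\end{equation}
Finally, $\mathcal F$ is the set of probability densities $f\ge1/R$ on $\TT^m$ with H\"older norm $\|f\|_{C^\beta}\le R$.

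\section{Main result}\label{sec:main}

We will use the following standard theorem, in which $N(\eta,\mathcal Q,h)$ is the covering number of $\{\QQ_\nu:\nu\in\mathcal Q\}$.

\begin{thm}[{\cite[Theorem 2.1]{GvdV}, \cite[Lemma 8.1]{GGV}}]\label{thm:ggv}
Let $\tilde\eta_n\le\eta_n\to0$ and $n\tilde\eta_n^2\to\infty$. Suppose that, for constants $c_1,c_2>0$ and sets $\mathcal Q_n$,
\begin{align}
\log N(\eta_n,\mathcal Q_n,h)&\le c_1n\eta_n^2,\label{c1}\\
\Pi(\mathcal Q_n^c)&\le e^{-(c_2+4)n\tilde\eta_n^2},\label{c2}\\
\Pi\bigl(\mathrm K(\QQ_0,\QQ_\nu)\vee\mathrm V(\QQ_0,\QQ_\nu)\le\tilde\eta_n^2\bigr)&\ge e^{-c_2n\tilde\eta_n^2}.\label{c3}
\end{align}
Then $\Pi(h(\QQ_0,\QQ_\nu)>M\eta_n\mid\mathcal Z_n)\to0$ in probability, for some $M=M(c_1,c_2)$. Moreover, $\int L_n(\nu)/L_n(\nu_0)\,\Pi(\dd\nu)\ge e^{-(c_2+2)n\tilde\eta_n^2}$ with probability tending to one.
\end{thm}

The bounds in its proof involve only the displayed quantities. Hence the sample space, the prior and the truth may change with $n$.

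\begin{assump}\label{ass:truth}
The true L\'evy measure is $\nu_0=\lambda_0\,\gamma_{0\#}f_0$, where $\gamma_0\in\mathcal G_d$, $f_0\in\mathcal F$ and $1\le\lambda_0\le d^2$ may depend on $d$. We let $d\to\infty$ with
\[
d^A\le n\le\exp(d^{1/4}),
\]
where $A$ is a sufficiently large constant.
\end{assump}

\begin{assump}\label{ass:design}
We have $\sigma=n^{-e_\sigma}$ and $\rho=n^{-e_\rho}$, with fixed exponents such that
\[
\frac{\beta+1}{2\beta+m}<e_\rho+\frac{\beta}{2\beta+m}<e_\sigma<\frac{s-\beta}{2\beta+m}.
\]
\end{assump}

Such exponents exist whenever $s>2\beta+1$. The resolution $\rho$ enters only the loss. If $s>3\beta+m$, one may take $\sigma=1/n$, and then the whole procedure is free of $m$, $s$, $\beta$ and $\lambda_0$.

\begin{thm}\label{thm:main}
There are constants $M,c,C>0$, not depending on $A$, for which the following statements hold under Assumptions~\ref{ass:truth} and~\ref{ass:design}.
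\begin{enumerate}[label={\rm(\roman*)}]
\item If $\lambda_0\le(1-\vartheta)d/m$, then, in probability,
\[
\Pi\Bigl(\frac{D_\rho(\nu,\nu_0)}{\lambda_0}>M\varepsilon_n\Bigm|\mathcal Z_n\Bigr)\to0,\qquad
\varepsilon_n=\Bigl(\frac{\log n}{n\lambda_0}\Bigr)^{\beta/(2\beta+m)} .
\]
\item If $\lambda_0\le(1-\vartheta)d/m$, the posterior probability of the following event tends to one in probability. For all but $2n/d$ of the increments, the imputed jumps and the true jumps are equal in number and can be paired within distance $\rho$.
\item For every $\lambda_0$, every estimator $\hat\nu$ based on $\gamma_0$, $\lambda_0$ and the whole path $(X_t)_{t\le n}$ satisfies
\[
\sup_{f_0\in\mathcal F}\pp\Bigl(\frac{D_\rho(\hat\nu,\nu_0)}{\lambda_0}\ge c\,(n\lambda_0)^{-\beta/(2\beta+m)}\Bigr)\ge\frac12 .
\]
\item If $\lambda_0\ge(1+\vartheta)d/m$, every estimator $\hat\nu$ based on $\gamma_0$, $\lambda_0$ and $X_1,\dots,X_n$ satisfies
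\[
\sup_{f_0\in\mathcal F}\pp\Bigl(\frac{D_\rho(\hat\nu,\nu_0)}{\lambda_0}\ge d^{-C}n^{-\beta/(2\beta+m+2(s-1))}\Bigr)\ge\frac12 .
\]
\end{enumerate}
\end{thm}

A polynomial rate below the threshold does not require a prior built on surfaces. It also holds for a Dirichlet process prior as in \cite{GMS}, with the normal kernel moved from the jumps to the increments.

\begin{thm}\label{thm:dp}
Let Assumption~\ref{ass:truth} hold with $\lambda_0\le(1-\vartheta)d/m$, and let $\sigma=n^{-1/(2m+2)}$. Let $\Pi'$ be the law of $\lambda F$, where $\lambda$ is uniform on $[1,d]$ and $F$ is an independent Dirichlet process whose base measure $\alpha$ is the uniform distribution on $\{|y|\le2d\}$. Then, for a constant $C$ not depending on $A$,
\[
\Pi'\bigl(D_1(\nu,\nu_0)>d^Cn^{-1/(2m+2)}\bigm|\mathcal Z_n\bigr)\to0\quad\text{in probability}.
\]
\end{thm}

Parts (i) and (iii) of Theorem~\ref{thm:main} determine the optimal rate below the threshold up to a logarithm. Since $n\ge d^A$, the bound in (iv) exceeds $\varepsilon_n$ by a power of $n$. The margin $\vartheta$ is arbitrary, so the threshold $d/m$ is sharp to first order. Smoothness of the surface hurts above the threshold: the exponent in (iv) tends to zero as $s\to\infty$. We do not claim that this exponent is attained, and we have not optimized $A$.

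\begin{remark}
Parts (i) and (ii) persist if every jump is recorded with an error of norm at most $r_n=o(\sigma/(d\sqrt n))$. Indeed, the Kullback--Leibler divergence between the two laws of the jumps and $\mathcal Z_n$ is at most $nd^2r_n^2/\sigma^2\to0$. The recorded jumps may therefore have a Lebesgue density concentrated near the surface.
\end{remark}

\section{Proofs of Theorem \ref{thm:main}(i) and Theorem \ref{thm:dp}}\label{sec:upper}

Theorem~\ref{thm:ggv} gives contraction of the increment law. The next lemma, proved in Section~\ref{sec:key}, transfers it to the L\'evy measure.

\begin{lemma}\label{lem:key}
There is a constant $B$ with the following property. Let $\nu_0=\lambda_0\gamma_{0\#}f_0$, where $\gamma_0\in\mathcal G_d$, $f_0\le R$ is a probability density and $1\le\lambda_0\le(1-\vartheta)d/m$. Let $\sigma\le d^{-B}$ and $\exp(-d^{1/4})\le\eta\le d^{-B}$. Then every measure $\nu$ on $\RR^d$ of mass at most $d$ with $h(\QQ_0,\QQ_\nu)\le\eta$ satisfies, for all $\rho\in(0,1]$,
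\begin{equation}\label{eq:key1}
D_\rho(\nu,\nu_0)\le d^3\eta+d^B\rho^{-1}\sigma\log(1/\sigma).
\end{equation}
If in addition $\nu\in\mathcal S$, then
\begin{equation}\label{eq:key2}
D_\rho(\nu,\nu_0)\le C\sqrt{\lambda_0}\,\eta+d^B\rho^{-1}\sigma\log(1/\sigma).
\end{equation}
\end{lemma}

For the forward direction we adapt Lemma 1 of \cite{GMS}.

\begin{lemma}\label{lem:forward}
Let $w_0,w$ be measures of mass at most $d$ on a common space, and let $\gamma_0,\gamma$ map this space to $\RR^d$. Put $\nu_0=\gamma_{0\#}w_0$ and $\nu=\gamma_\#w$. Then
\begin{equation}\label{eq:forward}
h(\QQ_0,\QQ_\nu)\le\|w-w_0\|_1^{1/2}+d\,\|\gamma-\gamma_0\|_\infty/\sigma .
\end{equation}
Suppose further that $w_0$ has mass $\lambda_0\ge1$ and that $w=(1+g)w_0+w'$ with $w'\perp w_0$. If $\sqrt{\lambda_0}\|g\|_\infty\le\eta\le1/2$, $\|w'\|_1\le\eta^2$, and $|\gamma-\gamma_0|\le\sigma\eta/d$ holds $w_0$-a.e., then $\mathrm K(\QQ_0,\QQ_\nu)$ and $\mathrm V(\QQ_0,\QQ_\nu)$ are at most $C\eta^2$.
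\end{lemma}

\begin{proof}
Let $P_0,P$ be the two joint laws of the latent Poisson process $\pi$ and $Z_1$. The argument of \cite[Section 5]{GMS} applies to any statistic. It shows that passing to $Z_1$ does not increase $h$ or $\mathrm K$, and that $\mathrm V(\QQ_0,\QQ_\nu)\le\mathrm V(P_0,P)+4\mathrm K(P_0,P)$.

Put $v=\int(\gamma_0-\gamma)\,\dd\pi$. Changing only the map costs at most $\ee|v|^2/(2\sigma^2)$ in $h^2$. Changing only the intensity costs at most $\int(\sqrt{\dd w}-\sqrt{\dd w_0})^2\le\|w-w_0\|_1$. This proves \eqref{eq:forward}. Under $P_0$,
\[
\log\frac{\dd P_0}{\dd P}=-\int\log(1+g)\,\dd\pi+\int g\,\dd w_0+\|w'\|_1+\frac{|v|^2}{2\sigma^2}+\frac{\langle v,\xi_1\rangle}{\sigma}.
\]
The sum of the first two terms has mean and variance at most $C\lambda_0\|g\|_\infty^2$. Also, $|v|/\sigma$ is at most $\eta/d$ times the number of points of $\pi$, and the last term is centered. So the mean and the second moment of the whole expression are at most $C\eta^2$.
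\end{proof}

\subsection{Verification of \eqref{c1}--\eqref{c3} for the prior $\Pi$}

Let $\eta=\sqrt{\lambda_0}\,\varepsilon_n$, and note that $\eta\ge n^{-\beta/(2\beta+m)}$. Convolve $\lambda_0f_0$ and $\gamma_0$ with de la Vall\'ee Poussin kernels of degrees
\[
I_1=\lceil C\varepsilon_n^{-1/\beta}\rceil,\qquad I_2=\lceil C(d^2/(\sigma\eta))^{1/s}\rceil .
\]
These kernels have integral one and bounded $L^1$ norms. By Jackson's theorem, the uniform errors are at most $C\lambda_0I_1^{-\beta}$ and $CdI_2^{-s}$. We obtain a point of $\Theta(m,I_1,I_2)$ such that all points of the body within uniform distance $r=n^{-e_\sigma-2}$ of it satisfy the conditions of Lemma~\ref{lem:forward}. Since $e_\sigma<(s-\beta)/(2\beta+m)$ and $n\ge d^A$, we have $dI_2^m\le I_1^m$. Therefore
\[
\ell\log n\le C\varepsilon_n^{-m/\beta}\log n=Cn\eta^2 .
\]
The body has uniform diameter at most $2d^2$. Shrinking it towards our point shows that the $r$-neighborhood has prior mass at least $n^{-\ell}(r/(2d^2))^\ell\ge e^{-Cn\eta^2}$. This gives \eqref{c3} with $\tilde\eta_n=\eta_n=C\eta$.

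Let $\mathcal Q_n$ correspond to the union of the bodies with $\ell\le\ell_n=C'n\eta^2/\log n$. At most $\overline m\ell^2$ bodies have dimension at most $\ell$, and the smallest dimension is $3+3d=o(\ell_n)$. Hence $\Pi(\mathcal Q_n^c)\le n^{-\ell_n/2}$, which gives \eqref{c2} for large $C'$. Each body has an $r$-net of size $(6d^2/r)^\ell$, so \eqref{eq:forward} gives \eqref{c1}.

By Theorem~\ref{thm:ggv}, the posterior concentrates on $\{h(\QQ_0,\QQ_\nu)\le C\eta\}$. On this set \eqref{eq:key2} applies and yields
\[
D_\rho(\nu,\nu_0)\le C\lambda_0\varepsilon_n+Cd^Bn^{e_\rho-e_\sigma}\log n .
\]
The last term is at most $\lambda_0\varepsilon_n$ by Assumption~\ref{ass:design} and $n\ge d^A$. This proves Theorem~\ref{thm:main}(i).

\subsection{Verification of \eqref{c1}--\eqref{c3} for the prior $\Pi'$}

Partition $\TT^m$ into $\ell\asymp(d/\sigma)^{2m}$ cubes $\Lambda_j$ of side $b\le\sigma^2/(2\sqrt m\,d^2)$, and put $p_j=\int_{\Lambda_j}f_0$. Let $O_j$ be the ball of radius $bd^{-q_0}/3$ around the image of the center of $\Lambda_j$. By \eqref{eq:G}, these balls are disjoint, and $\alpha(O_j)\ge n^{-Cd}$. The density of a Dirichlet distribution whose parameters sum to one is at least their product. So the event
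\[
|\lambda-\lambda_0|\le n^{-2},\qquad (1-n^{-2})p_j\le F(O_j)\le p_j\quad\text{for all }j
\]
has prior probability at least $\exp(-Cd\ell\log n)$.

On this event, apply Lemma~\ref{lem:forward} with $\eta=\sigma$ as follows. Take $w_0(\dd u,\dd y)=\lambda_0f_0(u)\,\dd u\,F(\dd y\mid O_j)$ for $u\in\Lambda_j$, with the two maps $(u,y)\mapsto\gamma_0(u)$ and $(u,y)\mapsto y$. Take $1+g=\lambda F(O_j)/(\lambda_0p_j)$, and let $w'$ represent the part of $\lambda F$ outside the balls. This gives \eqref{c3} with $c_2=1$ and $n\tilde\eta_n^2=Cd\ell\log n$. Since $\sigma^{-2m}=n\sigma^2$, we have $\sigma\ll\tilde\eta_n\le d^C\sigma$.

Let $\mathcal Q_n$ be the set on which the stick-breaking weights of $F$ after the first $I=\lceil5n\tilde\eta_n^2\rceil$ sum to at most $n^{-2}$. Minus the logarithm of this sum has the Gamma$(I,1)$ law. Hence $\Pi'(\mathcal Q_n^c)\le(2\log n)^I/I!\le e^{-I}$, which is \eqref{c2}. Discretizing the first $I$ atoms and weights and using \eqref{eq:forward} gives \eqref{c1} with $n\eta_n^2=CdI\log n$. Thus $\eta_n\le d^C\sigma$, and Theorem~\ref{thm:dp} follows from \eqref{eq:key1} with $\rho=1$.

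\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Below the threshold, $\QQ_0$ is concentrated near a set of small dimension. Adding one more jump hardly changes where a compound Poisson law is concentrated. So if $\QQ_\nu$ is close to $\QQ_0$, most jumps of $\nu$ must translate a large part of that set into the set. We show that only sums of points of the surface can do this. We then rule out sums of two or more points, and finally compare the two measures along the surface.

\subsection{Nondegeneracy of generic surfaces}\label{sec:generic}

A \emph{configuration} is a finite sum $\pi=\sum_i\delta_{u_i}$ of point masses on $\TT^m$, possibly empty. Its number of points is $\#\pi$. Put
\[
\Gamma\pi=\sum_i\gamma_0(u_i),\qquad J_\pi x=\sum_i\nabla\gamma_0(u_i)x_i\quad(x_i\in\RR^m).
\]
Let $W_\infty(\pi,\omega)$ be the smallest possible maximal displacement in a matching of $\pi$ with $\omega$. It is infinite if $\#\pi\ne\#\omega$. Set
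\[
k_-=\lfloor(1-\vartheta/2)d/m\rfloor,\qquad k_+=\lceil(1+\vartheta/2)d/m\rceil .
\]
Call $\pi$ \emph{ambiguous} if $|\Gamma\omega-\Gamma\pi|\le d^{-q_0}$ for some $\omega$ with $\#\omega\le k_-$ and $\#\omega\ne\#\pi$. Consider the following conditions on $\gamma_0$.
\begin{enumerate}[label={\rm(G\arabic*)}]
\item The inequalities \eqref{eq:G} hold.
\item No configuration with at most one point is ambiguous. For each $k\le k_-$, the ambiguous configurations have Lebesgue measure at most $d^{-d}$ in $(\TT^m)^k$.
\item Outside a subset of $(\TT^m)^{k_+}$ of measure $e^{-d}$, we have $|J_\pi^{\top}z|\ge d^{-q_0}|z|$ for all $z\in\RR^d$.
\end{enumerate}
We say that $\gamma_0$ has property $\mathrm T(p,q)$ if the following holds for every linear subspace $E\subset\RR^d$ of dimension at most $m+1$, every $k\le k_-$ and every density $f\le R$. With probability at least $1-d^{3-p}$, a sample $\pi$ of size $k$ from $f$ satisfies both:
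\begin{enumerate}[label={\rm(T\arabic*)}]
\item Every $\omega$ with $\#\omega\le k_-$ and $\dist(\Gamma\omega-\Gamma\pi,E)\le d^{-q}$ is a sum $\tilde\pi+\zeta$ of configurations with $W_\infty(\tilde\pi,\pi)\le d^{-p}$.
\item We have $\dist(J_\pi x,E)\ge d^{-q}|x|$ for all $x$.
\end{enumerate}

\begin{lemma}\label{lem:generic}
There are a constant $q_0$ and, for each $p\ge4$, a constant $q(p)>p$ such that $\gamma_0=\gamma^\circ+\tau G$ satisfies {\rm(G1)--(G3)} and $\mathrm T(p,q(p))$ with probability $1-o(e^{-d})$, uniformly in $\|\gamma^\circ\|_{C^s}\le d/2$ and $\tau\in[d^{-1},1]$.
\end{lemma}

We define $\mathcal G_d$ by (G1)--(G3), $\mathrm T(p_1,q_1)$ and $\mathrm T(p_2,q_2)$, where
\[
p_1=12,\qquad q_1=q(p_1),\qquad p_2=2q_0+q_1+9,\qquad q_2=q(p_2).
\]
By the lemma, this class is generic.

\begin{proof}
Since $\|G\|_{C^s}^2\le\sum_i\|G_i\|_{C^s}^2$, Fernique's theorem gives $\pp(\|\gamma_0\|_{C^s}>d)\le2^de^{-cd^2}$. All union bounds below are taken on the event $\|\gamma_0\|_{C^s}\le d$, which supplies the Lipschitz constants for the nets.

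Extend $\Gamma$ linearly to combinations $\mu$ of point evaluations and their first derivatives. The variance of $\mu(G_i)$ is the squared norm of $\mu$ in the dual of the Sobolev space $H^a$. Call $\psi_1,\dots,\psi_L$ \emph{witnesses} for $\mu_1,\dots,\mu_L$ if
\[
|\mu_l(\psi_l)|\ge1,\qquad \mu_j(\psi_l)=0\quad(j<l),\qquad\|\psi_l\|_{H^a}\le d^C .
\]
If witnesses exist, the conditional variance of $\mu_l(G_i)$ given its predecessors is at least $d^{-2C}$. Hence, for fixed vectors $y_l$ and a fixed unit vector $z$,
\begin{equation}\label{eq:ball}
\pp\bigl(|\Gamma\mu_l-y_l|\le3\delta\ \forall l\bigr)\le(d^C\delta)^{dL},\qquad
\pp\bigl(|\langle z,\Gamma\mu_l\rangle|\le3\delta\ \forall l\bigr)\le(d^C\delta)^{L}.
\end{equation}
We take $\delta$ to be a large negative power of $d$. The constants $C$ do not depend on that power.

\emph{Condition (G2).} If $\#\omega\ne\#\pi$, the constant function $1$ is a witness for $\omega-\pi$. For fixed $\pi$, a net over $\omega$ and \eqref{eq:ball} bound the probability that $|\Gamma\omega-\Gamma\pi|\le\delta$ for some such $\omega$ by
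\[
(d^C/\delta)^{mk_-}(d^C\delta)^d\le d^{-2d}.
\]
Fubini's theorem and Markov's inequality give the bound on the measure. For $\#\pi\le1$, we include $\pi$ in the net, which adds only $m$ dimensions.

\emph{Condition (G1).} The bound $|\gamma_0|\ge d^{-q_0}$ follows from (G2). A directional derivative has a localized linear function as a witness. A net of bounded dimension then gives $|\nabla\gamma_0(u)x|\ge\delta|x|$ for all $u,x$. Taylor's formula gives the last inequality of \eqref{eq:G} for $|u-v|\le\delta/d$. For the remaining pairs, a bump of radius $\delta/d$ is a witness for $\delta_u-\delta_v$, and we use a net over $(u,v)$ with a smaller tolerance. Each failure probability can be made at most $d^{-d}$.

\emph{Condition (G3).} Draw $k_+$ uniform points in turn, and discard any that falls within $d^{-2}$ of an earlier one. Each is discarded with conditional probability at most $C/d$. So, outside a set of measure $2^{k_+}(C/d)^{\vartheta d/(4m)}\le e^{-2d}$, at least $(1+\vartheta/4)d/m$ points remain. The partial derivatives at these points have localized linear witnesses. A net on the unit sphere and the second bound in \eqref{eq:ball} give
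\[
\pp\Bigl(\min_{|z|=1}|J_\pi^\top z|\le\delta\Bigr)\le(d^C/\delta)^d(d^C\delta)^{(1+\vartheta/4)d}\le d^{-2d}.
\]
We conclude by Fubini and Markov, and choose $q_0$ large enough for all three conditions.

\emph{Property $\mathrm T(p,q)$.} Put $r=d^{-p}$, $\delta=d^{-q}$ and $L=\lceil8(m+1)/\vartheta\rceil$. For a $2r$-separated configuration $\pi$ of $k$ points, let $\mathcal U(\pi)$ consist of two kinds of functionals:
\begin{itemize}
\item the differences $\omega-\pi$, where $\#\omega\le k_-$ and some point $u_i$ of $\pi$ is at distance at least $r$ from all points of $\omega$;
\item the maps $\psi\mapsto\sum_i\nabla\psi(u_i)x_i$ with $|x|=1$.
\end{itemize}
Each has a witness compactly supported in the open $r$-ball around a point of $\pi$. For the first kind it is a bump at $u_i$. For the second it is a bump times $\langle x_i,u-u_i\rangle/|x_i|^2$, where $|x_i|\ge d^{-1/2}$.

Call a tuple $(\pi_1,\dots,\pi_L)$ of such configurations \emph{bad} if there are $\mu_l\in\mathcal U(\pi_l)$ with these two properties:
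\begin{enumerate}[label={\rm(\alph*)}]
\item Each $\pi_l$ is at distance at least $r$ from the points carrying $\mu_1,\dots,\mu_{l-1}$.
\item All $\Gamma\mu_l$ are within $\delta$ of one subspace of dimension at most $m+1$.
\end{enumerate}
Fix the tuple. By (a), the $\mu_l$ have witnesses. The tuples $(\mu_l)$ satisfying (a) are described by at most $mk_-L$ bounded parameters, and we choose a net from among them. The projections $(y_1,\dots,y_L)$ of the $\Gamma\mu_l$ on the subspace in (b) are described by a basis and coefficients, that is, by $(m+1)(d+L)\le\vartheta dL/4$ parameters of size at most $2d^2$. By \eqref{eq:ball}, the tuple is bad with probability at most
\[
(d^C/\delta)^{(1-\vartheta/2)dL+\vartheta dL/4}(d^C\delta)^{dL}\le d^{-2dL},
\]
if $q$ is large. Thus, with probability at least $1-d^{1-dL}$, the bad tuples have Lebesgue measure at most $d^{-dL}$ for every $k\le k_-$.

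Fix such a $\gamma_0$, and then any $E$, $k$ and $f$. Let $\mathcal E$ be the set of $2r$-separated $\pi$ for which some $\mu\in\mathcal U(\pi)$ has $\dist(\Gamma\mu,E)\le\delta$. Select such a $\mu$ measurably. Draw independent samples $\pi_1,\dots,\pi_L$ from $f$. Given the past, $\pi_l$ comes within $r$ of the at most $2dL$ earlier points with probability at most $Cd^2r$. Consequently,
\[
(\pp(\mathcal E)-Cd^2r)_+^L\le\pp\bigl((\pi_1,\dots,\pi_L)\text{ is bad}\bigr)\le(R/d)^{dL}.
\]
Separation also fails with probability at most $Cd^2r$. A separated $\pi\notin\mathcal E$ satisfies (T1) and (T2), because separation makes the matching in (T1) injective. The total failure probability is at most $d^{3-p}$.
\end{proof}

\subsection{Rigidity of sums}

Let $\gamma_0$, $f_0$ and $\lambda_0$ be as in Lemma~\ref{lem:key}, and let $\pi$ be a Poisson process with intensity $\lambda_0f_0$. Put $p=p_2-3$, $q=q_2+3$, $\mathcal M_0=\{0\}$ and $\mathcal M_1=\gamma_0(\TT^m)$. Define
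\[
j(y)=\min\{\#\zeta:\ |y-\Gamma\zeta|\le d^{-p}\},\qquad\min\emptyset=\infty .
\]
Call a configuration $\pi'$ with at most $k_-$ points \emph{decodable} if
\[
W_\infty(\omega,\omega')\le d^q|\Gamma\omega-\Gamma\omega'|
\]
whenever $W_\infty(\pi',\omega')\le d^{-q}$, $\#\omega\le k_-$ and $|\Gamma\omega-\Gamma\omega'|\le d^{-q}$.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}[label={\rm(\roman*)}]
\item Fix $y\in\RR^d$. With probability at least $1-d^{-8}$, the following holds for every $\omega$ with $\#\omega\le k_-$ and $t:=|\Gamma\omega-\Gamma\pi-y|\le d^{-q}$. We have $\#\omega\ge\#\pi+j(y)$, and if $j(y)\le1$, then $\dist(y,\mathcal M_{j(y)})\le d^qt$.
\item The configuration $\pi$ is decodable with probability at least $1-d^{-8}$. So is $\pi+\delta_v$, for each fixed $v\in\TT^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\#\pi<k_-$ outside an event of probability $e^{-cd}$. Apply (T1) with $(p_2,q_2)$ and $E=\operatorname{span}(y)$. If $t\le d^{-q_2}$, then $\omega=\tilde\pi+\zeta$, where $W_\infty(\tilde\pi,\pi)\le d^{-p_2}$ and
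\[
|\Gamma\zeta-y|\le t+d^{2-p_2}\le d^{-p}.
\]
This proves $\#\omega\ge\#\pi+j(y)$.

Suppose that $j(y)=1$. Write $y=\gamma_0(v)+e$, where $\gamma_0(v)$ is a nearest point of $\mathcal M_1$. Then $e$ is orthogonal to the range of $\nabla\gamma_0(v)$. Put $\pi^+=\pi+\delta_v$. Since $|\Gamma\zeta-\gamma_0(v)|\le2d^{-p}$, condition (G2) shows that $\zeta$ has exactly one point, and (G1) gives
\begin{equation}\label{eq:coarse}
W_\infty(\omega,\pi^+)\le r':=2d^{q_0-p}.
\end{equation}
Apply (T2) with $(p_1,q_1)$ to the span of $e$ and the range of $\nabla\gamma_0(v)$. For $x=(x',x_0)$, put $T=|J_\pi x'+\nabla\gamma_0(v)x_0-e|$. Then $|x'|\le d^{q_1}T$, and hence $|\nabla\gamma_0(v)x_0-e|\le(1+d^{q_1+3/2})T$. Orthogonality and (G1) yield
\begin{equation}\label{eq:lin}
|x|+|e|\le\kappa\,|J_{\pi^+}x-e|\quad\text{for all }x,\qquad\kappa=d^{q_0+q_1+2}.
\end{equation}
If each point of $\pi^+$ moves by at most $r'$, the Jacobian changes by at most $d^2r'\le1/(2\kappa)$. Let $x$ be the displacement from $\pi^+$ to $\omega$. Then $|J_{\pi^+}x-e|\le t+|x|/(2\kappa)$, and \eqref{eq:lin} gives $|e|\le\kappa t\le d^qt$. If $j(y)=0$, then $\zeta$ is empty by (G2), and the same argument applies with $\pi^+=\pi$ and $e=y$. The exceptional events have total probability at most $2d^{-9}+e^{-cd}$.

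For (ii), take $y=\gamma_0(v)$ or $y=0$, so that $e=0$. Let $\omega,\omega'$ be as in the definition of decodability of $\pi^+$. Then $|\Gamma\omega-\Gamma\pi^+|\le(1+d^2)d^{-q}\le d^{-q_2}$, so \eqref{eq:coarse} holds. Both $\omega$ and $\omega'$ are therefore displacements of $\pi^+$ by at most $r'$ per point. On this convex set of displacements, \eqref{eq:lin} and the bound on the Jacobian give $|\Gamma\omega-\Gamma\omega'|\ge W_\infty(\omega,\omega')/(2\kappa)$.
\end{proof}

\subsection{Proof of inequalities \eqref{eq:key1} and \eqref{eq:key2}}

Call an event \emph{negligible} if it has probability at most $C\exp(-cd^{1/3})$. Such a probability is smaller than any fixed power of $\eta$. Put $t=2\sigma\sqrt d$. Under $\QQ_0$ we write $Z=\Gamma\pi+\sigma\xi$. The events $|\sigma\xi|>t$ and $|\#\pi-\lambda_0|>d^{2/3}$ are negligible. By (G2) and $f_0\le R$, so is the event that $\pi$ is ambiguous. Under any L\'evy measure of mass at most $d$, having more than $2d$ jumps is negligible.

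We use Mecke's formula \cite[Theorem 4.1]{LP}. If $Z\sim\QQ_\nu$ has jumps $Y_i$, then for bounded measurable $\varphi$ and $\Psi$,
\begin{equation}\label{eq:mecke}
\ee\Bigl[\Psi(Z)\sum_i\varphi(Y_i)\Bigr]=\int\varphi(y)\,\ee\Psi(Z+y)\,\nu(\dd y).
\end{equation}
Deleting mass $x$ from $\nu$ changes $\QQ_\nu$ by at most $x$ in total variation.

\paragraph{Step 1: almost all jumps are near sums of surface points.}
Let $S$ be the set of points within $t$ of some $\Gamma\omega$ with $\#\omega\le\lambda_0+d^{2/3}$. Then $\QQ_0(S^c)\le\eta^2$, so $\QQ_\nu(S^c)\le4\eta^2$ by \eqref{eq:hell}. Put
\[
\mathcal B=\{y:\ \QQ_0(S-y)<1/2\}.
\]
Apply \eqref{eq:mecke} with $\varphi=1_{\mathcal B}$ and $\Psi=1_{S^c}$. The right side is at least $\nu(\mathcal B)/3$. By the Cauchy--Schwarz inequality, the left side is at most $2\eta(\nu(\mathcal B)+\nu(\mathcal B)^2)^{1/2}$. Hence
\begin{equation}\label{eq:B}
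\nu(\mathcal B)\le72\eta^2 .
\end{equation}
The restriction $\nu'$ of $\nu$ to $\mathcal B^c$ therefore satisfies $\TV(\QQ_0,\QQ_{\nu'})\le2\eta$.

For $y\notin\mathcal B$, the event $Z+y\in S$ has $\QQ_0$-probability at least $1/2$. It thus meets the event of Lemma~\ref{lem:rigid}(i), even after the negligible events are removed. This gives
\begin{equation}\label{eq:j}
j(y)\le2d^{2/3},\qquad\text{and}\qquad \dist(y,\mathcal M_{j(y)})\le2d^qt\quad\text{if }j(y)\le1 .
\end{equation}

\paragraph{Step 2: sums of two or more points are rare.}
Under $\nu'$, let $N'=\sum_ij(Y_i)$. Its mean is $m_1=\int j\,\dd\nu'$ and its variance is $m_2=\int j^2\,\dd\nu'\ge m_1$. We first show that $N'$ rarely exceeds $k_-$.

Let $\hat N(z)$ be the least $k\le k_-$ such that $|z-\Gamma\omega|\le t$ for some $\omega$ with $k$ points. Put $\hat N(z)=k_-$ if there is none. Under $\QQ_0$, we have $\hat N(Z)=\#\pi$ outside a negligible event. For $y\notin\mathcal B$, Lemma~\ref{lem:rigid}(i) and $\lambda_0+3d^{2/3}\le k_-$ give $\hat N(Z+y)\ge\#\pi+j(y)$ with probability at least $1-2d^{-8}$. Since $0\le\hat N\le d$, it follows that under $\QQ_{\nu'}$,
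\[
\ee[\hat N(Z+y)-\hat N(Z)]\ge j(y)-d^{-6},\qquad\operatorname{Var}\hat N(Z)\le\lambda_0+Cd^2\eta .
\]
By \eqref{eq:mecke}, $\operatorname{Cov}(\hat N(Z),N')\ge(1-d^{-6})m_2$. The Cauchy--Schwarz inequality then gives $m_1\le m_2\le\lambda_0+1$. By \eqref{eq:j} and Bernstein's inequality for compound Poisson sums, the event $N'>k_-$ is negligible.

Outside a negligible event, $Z\sim\QQ_{\nu'}$ is therefore within $t+2d^{1-p}\le d^{-q_0}/2$ of some $\Gamma\omega$ with $\#\omega=N'\le k_-$. Consider the set of $z$ that are within $d^{-q_0}/2$ of two sums of different sizes, both at most $k_-$. Its $\QQ_0$-probability is negligible, since $\pi$ is rarely ambiguous. Off this set, the size is a function of $z$. Hence the laws of $N'$ and $\#\pi$ are within $C\eta$ in total variation.

Both variables exceed $d$ with negligible probability and have fourth moments at most $d^C$. Comparing their first two moments gives $|m_1-\lambda_0|+|m_2-\lambda_0|\le Cd^2\eta$. Consequently,
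\begin{equation}\label{eq:double}
\nu'(j\ge2)\le m_2-m_1\le Cd^2\eta,\qquad\nu'(j=1)\ge2m_1-m_2>0 .
\end{equation}

Suppose now that $\nu\in\mathcal S$, and put $r=d^{-q_0}/8$. By \eqref{eq:S}, a ball of radius $r$ centered in the support of $\nu$ has mass at least $d^{-C}>72\eta^2$. By \eqref{eq:B}, it contains a point $y\notin\mathcal B$. If $j(y)=1$, then $\dist(y,\mathcal M_1)\le r$. Otherwise, $\dist(y,\mathcal M_1)\ge7r$ by (G2). So each point of the support has distance at most $2r$ or at least $6r$ from $\mathcal M_1$. The first case occurs by \eqref{eq:double}, and the support is connected, so the second never occurs. Thus $j=1$ holds $\nu'$-almost everywhere.

Let $\nu''$ be the restriction of $\nu'$ to $\{j\le1\}$. We have proved that
\begin{equation}\label{eq:eta}
\|\nu-\nu''\|_1+\TV(\QQ_0,\QQ_{\nu''})\le\eta',\qquad
\eta'=\begin{cases}3\eta&\text{if }\nu\in\mathcal S,\\ Cd^2\eta&\text{in general.}\end{cases}
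\end{equation}

\paragraph{Step 3: comparison on a grid.}
Map each $y$ with $j(y)=1$ measurably to the parameter of a nearest point of $\mathcal M_1$. Let $w_1$ be the image on $\TT^m$ of the restriction of $\nu''$ to $\{j=1\}$, and put $w_0=\lambda_0f_0$. By \eqref{eq:j}, under either $\QQ_0$ or $\QQ_{\nu''}$ and outside a negligible event,
\begin{equation}\label{eq:near}
|Z-\Gamma\pi'|\le t_1:=d^{q+2}t,\qquad\#\pi'\le k_-,
\end{equation}
where $\pi'$ is a Poisson process with intensity $w_0$ or $w_1$, respectively. We take $B$ so large that $2t_1\le d^{-q}$.

Partition $\TT^m$ into cubes of dyadic side $b\le d^{-q-1}$, translated by $o\in\TT^m$. Write $w_{0c},w_{1c}$ for the masses of a cube $c$, and $\Lambda=\sum_c|w_{1c}-w_{0c}|$. We claim that, for uniformly distributed $o$,
\begin{equation}\label{eq:grid}
\ee_o\Lambda\le C\sqrt{\lambda_0}\,\eta'+d^C\sigma/b .
\end{equation}

Fix $o$. Let $\mathcal D$ be the set of vectors of cell counts of decodable configurations. The \emph{censored count} of a configuration is its count vector if that lies in $\mathcal D$, and the symbol $*$ otherwise. We decode $z$ by looking for $\omega'$ with counts in $\mathcal D$ and $|z-\Gamma\omega'|\le t_1$. We return the first such count vector in a fixed order, or $*$ if there is none.

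Suppose that \eqref{eq:near} holds and that no point of $\pi'$ is within $2d^qt_1$ of a face of the grid. Any $\omega'$ found by the decoder is within $d^{-q}$ of a decodable configuration. So $W_\infty(\pi',\omega')\le2d^qt_1$, and the counts agree. If nothing is found, the counts of $\pi'$ are not in $\mathcal D$. In both cases the decoder returns the censored count of $\pi'$. Let $\epsilon_o$ be the $(w_0+w_1)$-mass of the excluded neighborhood of the faces, so that $\ee_o\epsilon_o\le d^C\sigma/b$. By \eqref{eq:eta}, the two laws of the censored count are within
\[
\eta''=2\eta'+\epsilon_o
\]
in total variation.

If $\epsilon_o>d^{-8}$, we use $\Lambda\le2d\le2d^9\epsilon_o$. Otherwise $\eta''\le2d^{-8}$, and we remove the censoring as follows. For $x\in[0,1]$, let $P_x$ be the law of a vector $\mathbf n$ of independent Poisson counts with means $(1-x)w_{0c}+xw_{1c}$. Let $\psi_c\in\{-1,1\}$ be the sign of $w_{1c}-w_{0c}$. By Lemma~\ref{lem:rigid}(ii), $\TV(P_0,P_1)\le3d^{-8}$. The means of $\sum_c\psi_c\mathbf n_c$ under $P_0$ and $P_1$ differ by $\Lambda$. A coupling and the Cauchy--Schwarz inequality thus give the rough bound $\Lambda\le Cd^{-3}$. Since $\TV(P_x,P_0)\le\Lambda$, Lemma~\ref{lem:rigid}(ii) now gives, for all $x$ and $c$,
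\begin{equation}\label{eq:cens}
P_x(\mathbf n\notin\mathcal D)+P_x(\mathbf n+\mathbf e_c\notin\mathcal D)\le Cd^{-3},
\end{equation}
where $\mathbf e_c$ is the unit vector of the cube $c$.

Put $\theta=1/(10\sqrt{\lambda_0})$, $U=\theta\sum_c\psi_c(\mathbf n_c-w_{0c})$ and $T(\mathbf n)=1_{\mathcal D}(\mathbf n)\sin U$. Then $\ee_xU^2\le1/50$, and
\[
\psi_c\bigl(\sin(U+\theta\psi_c)-\sin U\bigr)\ge\theta(1-U^2-\theta^2).
\]
Together with \eqref{eq:cens}, this gives
\[
\frac{\dd}{\dd x}\ee_xT=\sum_c(w_{1c}-w_{0c})\,\ee_x\bigl[T(\mathbf n+\mathbf e_c)-T(\mathbf n)\bigr]\ge\frac{\theta\Lambda}{2}.
\]
But $T$ is a function of the censored count and $|T|\le1$, so $\ee_1T-\ee_0T\le2\eta''$. Hence $\Lambda\le40\sqrt{\lambda_0}\,\eta''$. Averaging over $o$ proves \eqref{eq:grid}.

\paragraph{Step 4: summation over scales.}
Let $\psi$ be a test function for $D_\rho$, and put $\varphi=\psi\circ\gamma_0$. Then $\operatorname{Lip}(\varphi)\le d/\rho$. Let $b_0$ be the largest power of two not exceeding $\rho d^{-q-1}$. Put $b_l=2^{-l}b_0$, and let $L$ be the first index with $b_L\le\sigma$. Let $\varphi_l$ be obtained by averaging $\varphi$ over the cubes of side $b_l$, with the same translation for all $l$. Then
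\[
|\varphi_0|\le1,\qquad|\varphi_l-\varphi_{l-1}|\le2^{1-l},\qquad|\varphi-\varphi_L|\le Cd\sigma/\rho .
\]
Averaging over the translation and using \eqref{eq:grid}, we get
\begin{align*}
\Bigl|\int\varphi\,\dd(w_1-w_0)\Bigr|
&\le\sum_{l=0}^L2^{1-l}\bigl(C\sqrt{\lambda_0}\,\eta'+d^C\sigma/b_l\bigr)+Cd^2\sigma/\rho\\
&\le C\sqrt{\lambda_0}\,\eta'+d^C\rho^{-1}\sigma\log(1/\sigma).
\end{align*}
By \eqref{eq:j}, \eqref{eq:eta} and $\psi(0)=0$, we also have $|\int\psi\,\dd\nu-\int\varphi\,\dd w_1|\le\eta'+d^C\sigma/\rho$. None of the constants $C$ depends on $B$. The two values of $\eta'$ give \eqref{eq:key1} and \eqref{eq:key2}. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Call a list of jumps for the $i$th increment \emph{proper} if it has at most $k_-$ members, each is within $2d^qt$ of $\mathcal M_1$, and their sum is within $t$ of $Z_i$. Let $\eta=C\sqrt{\lambda_0}\,\varepsilon_n$ be the Hellinger radius found in Section~\ref{sec:upper}. Suppose that $\nu\in\mathcal S$ and $h(\QQ_0,\QQ_\nu)\le\eta$. By Steps 1 and 2, a list generated under $\nu$ is improper with probability at most $\eta$. So more than $n/d$ lists are improper with probability at most $(ed\eta)^{n/d}\le e^{-n/d}$.

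Consider the joint event that $h(\QQ_0,\QQ_\nu)\le\eta$ and more than $n/d$ imputed lists are improper. In its posterior probability, divide the numerator and the denominator by $L_n(\nu_0)$. By Fubini's theorem, the numerator has expectation at most $e^{-n/d}$. By Theorem~\ref{thm:ggv}, the denominator exceeds $e^{-Cn\eta^2}$ with probability tending to one. As $d\eta^2\to0$, the posterior concentrates on imputations with at most $n/d$ improper lists.

By Lemma~\ref{lem:rigid}(ii) and Markov's inequality, with probability tending to one, all but $n/d$ of the true configurations $\pi_i$ are decodable and have $|\sigma\xi_i|\le t$. For such an $i$, projecting a proper list on $\mathcal M_1$ gives a configuration $\omega$ with $|\Gamma\omega-\Gamma\pi_i|\le t_1$. Hence $W_\infty(\omega,\pi_i)\le d^qt_1$. The imputed and true jumps can therefore be paired within $d^C\sigma\le\rho$. \qed

\section{Proof of Theorem \ref{thm:main}(iii) and (iv)}\label{sec:lower}

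Fix a nonzero $\Phi\in C_c^\infty((0,1)^m)$. For a large integer $1/b$, partition $\TT^m$ into cubes $c$ of side $b$ with corners $u_c$. For signs $\epsilon_c$, put
\[
H(u)=c_0b^{\beta+s-1}\sum_c\epsilon_c\Phi\Bigl(\frac{u-u_c}{b}\Bigr),\qquad g=\partial_1^{s-1}H .
\]
Then $\int g=0$. For small $c_0$, we have $1+g\in\mathcal F$, $\|g\|_\infty\le b^\beta$ and $\|H\|_\infty\le b^{\beta+s-1}$. By the Varshamov--Gilbert lemma, there are at least $2^{b^{-m}/8}$ such functions that, together with $g=0$, are pairwise $cb^\beta$-separated in $L^2$.

For two of them, put $\psi(\gamma_0(u))=cb^{-\beta}(g-g')(u)$ and $\psi(0)=0$. By \eqref{eq:G}, this function has Lipschitz constant at most $Cd^{q_0}/b$. It extends to $\RR^d$ with the same constant and with $|\psi|\le1$. For both values of $b$ chosen below, $Cd^{q_0}/b\le1/\rho$, because $e_\rho>1/(2\beta+m)$ and $n\ge d^A$. The corresponding L\'evy measures are thus $c\lambda_0b^\beta$-separated in $D_\rho$.

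By Fano's inequality in the form of \cite[Theorem 2.5]{Tsybakov}, it now suffices to show that the law of the data under each $1+g$ has Kullback--Leibler divergence at most $b^{-m}/200$ from its law under the uniform density. Every estimator then has relative error at least $cb^\beta$, with probability at least $1/2$, under one of the hypotheses.

\begin{proof}[Proof of (iii)]
For the whole path, the divergence is
\[
n\lambda_0\int(1+g)\log(1+g)\le Cc_0^2n\lambda_0b^{2\beta}.
\]
Take $1/b=\lceil(n\lambda_0)^{1/(2\beta+m)}\rceil$ and $c_0$ small.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $P_g$ be the law of $X_1$ under the density $1+g$. We show that, if $2d^2b^\beta\le1$ and $b\ge1/n$, then
\begin{equation}\label{eq:chi}
\Bigl|\int\Psi\,\dd(P_g-P_0)\Bigr|\le d^Cb^{\beta+s-1}\|\Psi\|_{L^2(P_0)}
\end{equation}
for all smooth bounded $\Psi$. By density and duality, this gives
\[
\mathrm K(P_g,P_0)\le\chi^2(P_g,P_0)\le d^{2C}b^{2(\beta+s-1)}.
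\]
The choice $1/b=\lceil(d^{2C+1}n)^{1/(2\beta+m+2(s-1))}\rceil$ satisfies the two restrictions and proves (iv).

Normalize $\|\Psi\|_{L^2(P_0)}=1$. Let $N$ be Poisson with mean $\lambda_0$, and let $U_i,V_i$ be uniform on $\TT^m$, all independent. Put $S_j=\sum_{i\le N}\gamma_0(U_i)+\sum_{i\le j}\gamma_0(V_i)$. Since $\int g=0$, the law $P_g$ is the convolution of $P_0$ with the convolution exponential of $\lambda_0\gamma_{0\#}g$. Therefore
\begin{equation}\label{eq:series}
\int\Psi\,\dd(P_g-P_0)=\sum_{j\ge1}\frac{\lambda_0^j}{j!}\,I_j,\qquad I_j=\ee\Bigl[\Psi(S_j)\prod_{i\le j}g(V_i)\Bigr].
\end{equation}
The law of the sequence $(U_1,\dots,U_N,V_1,\dots,V_j)$ has density $\ell_j=N(N-1)\cdots(N-j+1)/\lambda_0^j$ with respect to that of $(U_1,\dots,U_N)$. Since $\lambda_0\ge1$,
\[
\ee\ell_j^2=\sum_{i=0}^j\binom ji^2i!\,\lambda_0^{-i}\le2^jj!,
\]
and $\ee\ell_j^3$ is bounded in terms of $j$. The Cauchy--Schwarz inequality gives, for any event $\mathcal E$ determined by the longer sequence,
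\begin{equation}\label{eq:cs}
\ee|\Psi(S_j)|\le(2^jj!)^{1/2},\qquad\ee\bigl[|\Psi(S_j)|1_{\mathcal E}\bigr]\le C_j\,\pp(\mathcal E)^{1/4}.
\end{equation}
By the first bound, the terms of \eqref{eq:series} with $j>j_0=\lceil(s-1)/\beta\rceil$ sum to at most $d^Cb^{\beta+s-1}$ in absolute value.

Let $j\le j_0$. On $\{N\ge k_+\}$, put $u=(U_1,\dots,U_{k_+})$. Take a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$, and set
\[
\chi=1_{\{N\ge k_+\}}\,\chi_0\bigl(d^{-2q_0-1}\operatorname{tr}(J_uJ_u^\top)^{-1}\bigr),
\]
with the trace taken to be infinite for a singular matrix. By (G3) and $\lambda_0\ge(1+\vartheta)d/m$, we have $\pp(\chi\ne1)\le e^{-cd}$. By \eqref{eq:cs}, inserting $\chi$ changes $I_j$ by at most $Ce^{-cd}\le b^{\beta+s-1}$.

On the support of $\chi$, any motion of $V_1$ can be offset by a motion of $u$. The vector field
\[
\mathcal X=\frac{\partial}{\partial v_1}-\bigl\langle J_u^\top(J_uJ_u^\top)^{-1}\partial_1\gamma_0(v),\nabla_u\bigr\rangle,
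\]
in the variables $u$ and $v=V_1$, satisfies
\[
\mathcal XS_j=0,\qquad\mathcal X^{s-1}H(v)=g(v).
\]
Its coefficients and $\chi$ have continuous derivatives up to order $s-1$, bounded by $d^C$ on the support of $\chi$. Let $\mathcal X^*$ be the adjoint of $\mathcal X$ for Lebesgue measure on the torus of the variables $(u,v)$. Conditioning on the other variables and integrating by parts $s-1$ times, we obtain
\[
\ee\Bigl[\chi\,\Psi(S_j)\prod_{i\le j}g(V_i)\Bigr]
=\ee\Bigl[\bigl((\mathcal X^*)^{s-1}\chi\bigr)\,\Psi(S_j)\,H(V_1)\prod_{2\le i\le j}g(V_i)\Bigr].
\]
By \eqref{eq:cs}, the right side is at most $d^Cb^{\beta+s-1}$ in absolute value. Since $\lambda_0^j\le d^{2j_0}$, this proves \eqref{eq:chi}.
\end{proof}

\end{document}
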